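# The Complexity of Discovering Direct Causes under Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that faithfulness does not make the direct causes of a model's predictions efficiently discoverable from data, even if dependencies are bounded below by a margin $\gamma$. With $n$ features and $k$ direct causes, discovery is as hard as learning $k$-sparse noisy parities. This holds for binary Bayesian networks with in-degree $k$, no hidden confounders, and an inverse-polynomial margin on every dependence. Under the standard hypothesis on noisy parities, neither Markov boundaries nor causal skeletons can therefore be discovered in time polynomial in $n$, $2^k$ and $1/\gamma$. When only the direct causes have a margin, we show that avoiding time $n^{\Omega(k)}$ takes $2^{\Theta(1/\gamma)}$ records. When the margin covers only small conditioning sets, the optimal exponent of $n$ is exactly $k$ under the strong exponential time hypothesis.

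## 1 Introduction

A predictive model often receives many features and uses only a few. Chen and Bhatia (2024) represent such a model as a mechanism in a causal graph and call the features it uses the *direct causes* of its prediction $Y$. They identify these features with the Markov boundary of $Y$ under either of two assumptions, *canonicity* and *weak faithfulness*. They also give a rule for skipping independence tests, and they ask for more conditions that allow efficient discovery. This leaves open what their own assumptions allow.

Two families of algorithms apply. Adjacency searches, such as PC (Spirtes, Glymour, and Scheines 2000) and MMPC (Tsamardinos, Aliferis, and Statnikov 2003), need to condition on only $k$ features. They use little data but may run $n^k$ tests or more. Grow-shrink methods (Margaritis and Thrun 1999) run few tests. Their conditioning sets, however, can be large, and the data they need is exponential in the size of these sets. Combining the two advantages has long been a goal; see, e.g., (Peña et al. 2007; Gao and Aragam 2021). Can it be done if every dependence is strong enough to be measured?

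To our knowledge, no earlier hardness result answers this question.

- The NP-hardness theorem of Chickering, Heckerman, and Meek (2004) does not assume faithfulness to a DAG over the observed variables.
- Lower bounds for Markov random fields (Bresler, Gamarnik, and Shah 2014; Klivans and Meka 2017) use parities, the standard example of what faithfulness excludes.
- Hardness results for relevant variables based on set cover impose no faithfulness; see the discussion in (Beretta, Harms, and Koch 2026).
- Lower bounds with an exact independence oracle concern the whole graph (Franquesa Monés, Zhang, and Uhler 2026). With such an oracle, $n$ tests find the direct causes.

We answer the question negatively. To illustrate, let the variables take values $\pm1$, let $\chi$ be the product of $k$ unknown features, and consider

$$\Pr(\mathbf x,y)\ \propto\ \Big(1+\frac{\chi y}{3}\Big)\prod_{j=1}^n(1+\theta\chi x_j). \tag{1}$$

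Every feature is a weak proxy for $\chi$, whether or not it is a direct cause. For small $\theta$, we prove that (1) is faithful to a DAG of in-degree $k$, with a margin of order $\theta^4$ for all conditioning sets. Yet records from (1) can be generated from noisy parity examples without knowing the $k$ features. Faithfulness makes the direct causes visibly dependent on $Y$, but the other features can look just the same.

Table 1 summarizes our results. In particular, the two assumptions of Chen and Bhatia differ exponentially in the margin they need.

| Assumption | Time sufficient | Time necessary |
|---|---|---|
| Canonicity with margin $\gamma$ | $\min(n,1/\gamma)^{k}$ | $\min(n,1/\gamma)^{\Omega(k)}$ (SPN) |
| Weak faithfulness with margin $\gamma$ | $\min(n^k,2^{O(1/\gamma)})$ | $\min(n^{\Omega(k)},2^{\Omega(1/\gamma)})$ (SPN) |
| A small constant margin on sets of bounded size | $n^k\log n$ | $n^{k-\varepsilon}$ (SETH) |

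*Table 1: Discovering $k$ direct causes, for fixed $k$. The first two rows omit factors polynomial in $n$ and $1/\gamma$. SPN and SETH are the hypotheses in Section 2.3.*

Section 2 fixes the definitions and Section 3 gives the upper bounds. Sections 4 and 5 treat hardness under canonicity and under weak faithfulness. Section 6 concludes. All proofs are in the Appendix.

## 2 Technical Preliminaries

Variables are binary, except in Proposition 5. Sets of variables are in bold. We write $I(U;V\mid\mathbf Z)$ for conditional mutual information in bits.

### 2.1 Predictive Graphs and Direct Causes

We follow Chen and Bhatia (2024). A *predictive graph* is an acyclic directed mixed graph over features $\mathbf X=\{X_1,\dots,X_n\}$ and an outcome $Y$, in which every edge at $Y$ has the form $X\to Y$. A distribution is a *P-MAP* of a graph if its conditional independencies are exactly the m-separations of the graph.

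Suppose $\Pr(\mathbf X)>0$. A feature $X$ is then a *direct cause* iff $I(X;Y\mid\mathbf X\setminus\{X\})>0$. We denote the set of direct causes by $\mathbf C$. Given $\mathbf C$, the outcome is independent of the other features. If $\Pr$ is a P-MAP of a predictive graph, $\mathbf C$ is the parent set of $Y$.

An algorithm receives a bound $k\ge|\mathbf C|$ and independent records from $\Pr$. Reading a record takes $n$ steps. The algorithm *discovers* the direct causes for a class of distributions if it returns $\mathbf C$ with probability at least $2/3$ on each member of the class.

### 2.2 Margins

No fixed amount of data can detect arbitrarily weak dependencies. We therefore attach a margin to each assumption, as is done for *strong faithfulness* (Zhang and Spirtes 2003; Uhler et al. 2013).

**Definition 1.** A distribution is *$\gamma$-canonical* if it is a P-MAP of a predictive graph and $I(U;V\mid\mathbf Z)\ge\gamma$ whenever $\mathbf Z$ does not m-separate the variables $U$ and $V$.

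Chen and Bhatia allow any acyclic directed mixed graph in their notion of canonicity. Requiring a predictive graph makes both of their assumptions hold, which strengthens our lower bounds.

**Definition 2.** A distribution is *$(\gamma,d)$-weakly faithful* if $I(X;Y\mid\mathbf Z)\ge\gamma$ for all $X\in\mathbf C$ and all $\mathbf Z\subseteq\mathbf X\setminus\{X\}$ with $|\mathbf Z|\le d$. It is *$\gamma$-weakly faithful* if this holds with $d=n$.

Every $\gamma$-canonical distribution is $\gamma$-weakly faithful.

### 2.3 Hardness Hypotheses

**Definition 3.** In the *$(n,k)$-parity problem*, a set $S\subseteq\{1,\dots,n\}$ of size $k$ is unknown. An example is a uniform $\mathbf a\in\{\pm1\}^n$ together with a label $\ell$. The label equals $\prod_{j\in S}a_j$ with probability $9/10$ and has the opposite sign otherwise. A solver must find $S$ with probability at least $1/2$.

The *sparse parity with noise* (SPN) hypothesis states that there is $\alpha>0$ such that, for every large fixed $k$, no solver runs in time $O(n^{\alpha k})$. It underlies the lower bound of Klivans and Meka (2017). The algorithm of Valiant (2015) takes time about $n^{0.8k}$.

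The randomized *strong exponential time hypothesis* (SETH) states that for every $\varepsilon>0$ there is $w$ such that $w$-SAT on $\nu$ variables has no bounded-error algorithm with time $O(2^{(1-\varepsilon)\nu})$.

## 3 Algorithms for Discovering Direct Causes

We first record what can be achieved. A *test* computes the empirical value of $I(X;Y\mid\mathbf Z)$ and reports independence if it is below $\gamma/2$. Algorithm 1 is an adjacency search that abandons a conditioning set as soon as it fails to remove a feature.

> **Algorithm 1: Adjacency Search with Early Exit**
> 1. Let $\mathbf D$ be the features that test as dependent on $Y$ given $\emptyset$. Set $\mathbf W\gets\mathbf D$.
> 2. For each $\mathbf Z\subseteq\mathbf D$ with $|\mathbf Z|\le k$: while $\mathbf W\setminus\mathbf Z$ is nonempty and its first member tests as independent of $Y$ given $\mathbf Z$, remove that member from $\mathbf W$.
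> 3. Return $\mathbf W$.

**Proposition 4.**

(a) For $(\gamma,k)$-weakly faithful distributions, Algorithm 1 discovers the direct causes from $(2^k+\log n)(k/\gamma)^{O(1)}$ records, using at most $2n+\sum_{i\le k}\binom{|\mathbf D|}{i}$ tests.

(b) In a $\gamma$-canonical distribution, at most $1/\gamma$ features are marginally dependent on $Y$. Hence $|\mathbf D|\le1/\gamma$ when the tests are accurate.

(c) For $\gamma$-weakly faithful distributions, grow-shrink discovers the direct causes from $2^{O(1/\gamma)}\log n$ records in time $2^{O(1/\gamma)}n\log n$.

Part (c) is the usual entropy argument for greedy selection; see, e.g., (Bresler 2015). The next two sections show that these simple algorithms are essentially optimal.

## 4 Hardness under Canonicity

The *hub graph* on $\mathbf C\subseteq\mathbf X$ consists of a complete DAG on $\mathbf C$ and an edge from each member of $\mathbf C$ to each variable outside $\mathbf C$, including $Y$. It is a predictive graph with in-degree $|\mathbf C|$ and no hidden confounders. A set $\mathbf Z$ separates two variables iff $\mathbf C\subseteq\mathbf Z$.

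The idea of our construction is easiest to see with four-state features. Let $f$ be a $\pm1$-valued function of uniform bits $A_1,\dots,A_n$ that depends on exactly $k$ of them. Let $Y,B_1,\dots,B_n$ be copies of $f(\mathbf A)$, each flipped independently with probability $1/4$. Put $X_j=(A_j,B_j)$.

**Proposition 5.** This distribution is a P-MAP of the hub graph on the $k$ relevant features. Every dependence given at most $d$ variables has mutual information at least some $\gamma(k,d)>0$ that does not depend on $n$.

Records can be generated from examples $(\mathbf a,f(\mathbf a))$. Discovery is therefore as hard as finding the relevant bits of an arbitrary $f$, for which no $n^{o(k)}$ algorithm is known. In this example, however, the margin decays exponentially on large conditioning sets, and the proxies can be split off from the features. Distribution (1) has neither weakness.

**Theorem 6.** Let $3\le k\le n$ and $0<\theta\le1/(100\sqrt n)$. Let $\chi$ be the product of a set $\mathbf C$ of $k$ features. Then distribution (1) is $(\theta^4/720)$-canonical, with the hub graph on $\mathbf C$. Every dependence between a feature and $Y$ has mutual information at least $\theta^2/6480$.

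The bound holds for every conditioning set, including those that contain $Y$. It leads to our main result.

**Theorem 7.** There is a constant $c>0$ with the following property. Let $3\le k\le n$. Suppose an algorithm discovers the direct causes in time $t$ for all $cn^{-4}$-canonical distributions whose graph is a hub graph on $k$ features. Then the $(n,k)$-parity problem can be solved in time $t\,n^{O(1)}$.

For a larger margin $\gamma$, one can apply the construction to $\lfloor(c/\gamma)^{1/4}\rfloor$ features and let the remaining features be independent coins. This gives the first row of Table 1. Since $\mathbf C$ is the set of neighbors of $Y$, the theorem also applies to general causal discovery.

**Corollary 8.** Under SPN, there is $\beta>0$ such that for every large fixed $k$, neither of the following can be done in time $O((n/\gamma)^{\beta k})$:

(a) discovering $k$ direct causes for $\gamma$-canonical distributions;

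(b) recovering the skeleton of a fully observed binary Bayesian network of in-degree $k$ that is faithful with margin $\gamma$.

That is, neither task has an algorithm with time $F(k)(n/\gamma)^{O(1)}$, for any function $F$. The exponent of PC, run to depth $k$, is optimal up to a constant factor.

For one broad class of algorithms no hypothesis is needed. A *statistical query* with tolerance $\tau$ submits a function $\varphi(\mathbf x,y)\in[-1,1]$ and receives its expectation up to an error of $\tau$ (Kearns 1998). This covers any method whose correctness relies only on the cells of its contingency tables being accurate to within $\tau$.

**Theorem 9.** Let $\theta=1/(100\sqrt n)$. Discovering the direct causes for the distributions in Theorem 6 requires at least $\frac{\tau^2}{2}\big(\frac23\binom nk-1\big)$ statistical queries with tolerance $\tau$.

Here the dependencies involving $Y$ have margin $\Omega(1/n)$, and these are the only ones used in Proposition 4. Thus the binomial coefficient in that proposition is unavoidable for such methods, up to the factor $\tau^2$, whichever rules they use to skip tests.

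## 5 Hardness under Weak Faithfulness

Weak faithfulness places no margin on the features that are not direct causes. We show that hardness then persists for exponentially larger values of $\gamma$.

### 5.1 Margins on All Conditioning Sets

Proposition 4 offers a choice between about $n^k$ tests and $2^{O(1/\gamma)}\log n$ records. The next theorem rules out a compromise.

**Theorem 10.** There is a constant $c>0$ with the following property. Let $n\ge k\ge4$ be even, and let $\gamma\le c/(k^2+\log\log n)$. Suppose an algorithm discovers $k$ direct causes in time $t$, from at most $2^{c/\gamma}$ records, for all $\gamma$-weakly faithful P-MAPs of predictive graphs. Then the $(n/2,k/2)$-parity problem can be solved in time $t\,n^{O(1)}$.

Under SPN, the running time therefore stays at $n^{\Omega(k)}$ until the number of records reaches $2^{\Theta(1/\gamma)}$. At that point grow-shrink applies. In particular, the critical margin has order $1/\log n$. If $\gamma=\Omega(1/\log n)$, discovery takes polynomial time with an exponent that does not depend on $k$. If $\gamma=o(1/\log n)$, it takes time $n^{\Omega(k)}$.

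The proof uses two sources of dependence. Proxies of strength about $\sqrt\gamma$ supply the margin for conditioning sets of size up to about $1/\gamma$. For larger sets, we mix in $2^{\Theta(1/\gamma)}$ random components, in each of which only one direct cause and $Y$ vary. A large conditioning set identifies the component and exposes the effect of that cause. An algorithm with few records is unlikely to see any component twice, so the components tell it nothing. This last step is the birthday argument familiar from distribution testing.

### 5.2 Margins on Small Conditioning Sets

Adjacency search needs a margin only for conditioning sets of size at most $k$. If $k$ and $\gamma$ are constants, Algorithm 1 uses $O(\log n)$ records and time $O(n^k\log n)$. A worst-case hypothesis shows that this exponent is exact.

**Theorem 11.** Assume SETH. For all $k\ge2$, $d\ge k$ and $\varepsilon\in(0,1)$, there is a constant $\gamma>0$ such that no algorithm with time $O(n^{k-\varepsilon})$ discovers $k$ direct causes for all $(\gamma,d)$-weakly faithful P-MAPs of predictive graphs.

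The predictive model in the proof is, up to an arbitrarily small perturbation, a disjunction of $k$ features. The encoding of satisfiability comes from Rubinstein (2018) and Karthik, Laekhanukit, and Manurangsi (2019), and the covering step is a variant of that of Feige (1998). What we add is that, when the solution is unique, every direct cause keeps a constant margin under every small conditioning set.

## 6 Conclusion

We determined the time needed to discover direct causes under quantitative forms of canonicity and weak faithfulness, up to constant factors in the exponents. Neither assumption removes the conflict between running time and sample size, and the lower bound for canonicity extends to learning Bayesian networks of bounded in-degree. Apart from Theorem 9, the lower bounds are conditional on SPN or SETH. They concern worst-case guarantees, and our hard graphs have features with many neighbors. Conditions for efficient discovery must therefore restrict more than the strength of dependencies, for example the graph among the features. We do not know whether Theorem 7 still holds when every feature has at most two parents and only the outcome has $k$.

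## A Proofs

We use three facts throughout.

**Covariances.** For $\pm1$-valued $U,V$, let $\Gamma=\sum_{\mathbf z}\Pr(\mathbf z)\,|\mathrm{Cov}(U,V\mid\mathbf z)|$. Given $\mathbf z$, the $\ell_1$ distance between the joint distribution of $U,V$ and the product of its marginals is $|\mathrm{Cov}(U,V\mid\mathbf z)|$. The inequalities of Pinsker and Jensen give

$$I(U;V\mid\mathbf Z)\ \ge\ \tfrac12\sum_{\mathbf z}\Pr(\mathbf z)\,\mathrm{Cov}(U,V\mid\mathbf z)^2\ \ge\ \tfrac12\Gamma^2. \tag{2}$$

With $p_{uv}=\Pr(u,v,\mathbf z)$, we also have

$$\Pr(\mathbf z)\,\mathrm{Cov}(U,V\mid\mathbf z)=\frac{4(p_{++}p_{--}-p_{+-}p_{-+})}{p_{++}+p_{+-}+p_{-+}+p_{--}}. \tag{3}$$

The partial derivatives of the right side are at most 5 in absolute value. So $\Gamma$ is 5-Lipschitz in the distribution, with respect to $\ell_1$ distance.

**Perturbation.** Suppose $Y$ is independent of $\mathbf X\setminus\mathbf C$ given $\mathbf C$. The distribution then factorizes over the DAG that is complete on $\mathbf X$ and gives $Y$ the parents $\mathbf C$. Almost all parameterizations of a discrete DAG are P-MAPs of it (Meek 1995). Hence there are positive P-MAPs of this predictive graph arbitrarily close to the distribution. By continuity, we can choose one that keeps at least half of any margin and changes the law of any fixed number of records by at most $0.01$ in total variation.

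**Reweighting.** Let $(\mathbf a,\ell)$ be a parity example and put $\chi=\prod_{j\in S}a_j$. Draw further randomness $\omega$ given $\mathbf a$ alone. Let $g_{+}$ and $g_{-}$ be known functions of $(\mathbf a,\omega)$ with values in $[4/9,16/9]$. Accept $(\mathbf a,\omega)$ with probability

$$(9g_{\ell}-g_{-\ell})/16\ \in\ [1/8,1].$$

Averaged over the label noise, this probability is $g_\chi/2$. Thus accepted pairs follow the law of $(\mathbf a,\omega)$ reweighted by $g_\chi$. Each takes at most 8 examples in expectation, and the procedure does not use $S$.

### Proof of Proposition 4

With $O((2^d+d\log n)/\delta^2)$ records, all empirical marginals on at most $d+2$ variables are within total variation $\delta$ of the truth, with probability at least $2/3$. This follows from Hoeffding's inequality and a union bound over marginals and events. Their entropies are then accurate to within $(d+2)\delta+h(\delta)\le(d+4)\sqrt\delta$, where $h$ is the binary entropy. So $(2^d+\log n)(d/\gamma)^{O(1)}$ records make all estimates of $I(X;Y\mid\mathbf Z)$ with $|\mathbf Z|\le d$ accurate to within $\gamma/8$. Assume this accuracy.

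(a) Take $d=k$. No direct cause ever tests as independent, so $\mathbf C\subseteq\mathbf W$ throughout. When $\mathbf Z=\mathbf C$, every member of $\mathbf W\setminus\mathbf C$ tests as independent and is removed. Step 1 uses $n$ tests. Each later test either removes a feature or ends the work on a set $\mathbf Z$.

(b) Each feature that is dependent on $Y$ has a collider-free path to $Y$. List these features as $V_1,\dots,V_q$ in nonincreasing order of the length of their shortest such path. The interior variables of a shortest such path from $V_i$ have shorter ones, so they come later in the list. Hence $\{V_1,\dots,V_{i-1}\}$ does not separate $V_i$ from $Y$. By the chain rule, $q\gamma\le I(V_1,\dots,V_q;Y)\le1$.

(c) Take $d=\lceil3/\gamma\rceil$. Start with $\mathbf Z=\emptyset$, and add any feature that tests as dependent on $Y$ given $\mathbf Z$, until there is none. Each addition lowers $H(Y\mid\mathbf Z)$ by at least $3\gamma/8$, so there are fewer than $d$ additions. At the end $\mathbf C\subseteq\mathbf Z$, by the margin. For $X\in\mathbf Z$, the value $I(X;Y\mid\mathbf Z\setminus\{X\})$ is now at least $\gamma$ if $X\in\mathbf C$ and is zero otherwise. One more test per member of $\mathbf Z$ finds $\mathbf C$. ∎

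### Proof of Proposition 5

Let $\mathbf C$ be the relevant features. Given $\mathbf C$, all other variables are mutually independent, so the distribution factorizes over the hub graph.

Let $\mathbf Z\not\supseteq\mathbf C$, and let $U,V$ be distinct variables outside $\mathbf Z$. Given $\mathbf z$, the noisy copies of $f(\mathbf A)$ contained in $U$ and $V$ have covariance $\mathrm{Var}(f(\mathbf A)\mid\mathbf z)/4$. This is positive for some $\mathbf z$, because $f$ depends on a bit missing from $\mathbf Z$ and noisy copies exclude neither value of $f$. So $I(U;V\mid\mathbf Z)>0$.

For $|\mathbf Z|\le d$, the joint law of $U,V,\mathbf Z$ belongs to a finite list that depends only on $k$ and $d$. Take $\gamma(k,d)$ to be the least positive value that occurs. ∎

### Proof of Theorem 6

Put $\theta_Y=1/3$, and put $\theta_X=\theta$ for every feature $X$. Given $\mathbf C$, the variables $V\notin\mathbf C$ are independent with means $\theta_V\chi$. So (1) is positive and factorizes over the hub graph. It remains to show that, for $\mathbf Z\not\supseteq\mathbf C$ and distinct $U,V\notin\mathbf Z$,

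$$I(U;V\mid\mathbf Z)\ge\theta_U^2\theta_V^2/720.$$

*A reference distribution.* Under $R$, let $\sigma$ be a uniform sign. Given $\sigma$, let all variables $V$ be independent with means $\theta_V\sigma$. Then (1) is obtained by reweighting $R$ by $(1+\sigma\chi)/\kappa$ and summing out $\sigma$, where $\kappa=E_R[1+\sigma\chi]\le2$.

For a function $F$ of $U,V$, put $M_F=E_R[F\cdot(1+\sigma\chi)\mid\mathbf z]$. Let $\Delta=M_1M_{UV}-M_UM_V$. Then

$$\Pr(\mathbf z)=R(\mathbf z)M_1/\kappa,\qquad \mathrm{Cov}(U,V\mid\mathbf z)=\Delta/M_1^2,\qquad 0<M_1\le2.$$

By (2), $I(U;V\mid\mathbf Z)\ge E_R[\Delta^2]/32$. It therefore suffices to show that $|\Delta|\ge\theta_U\theta_V/3$ with $R$-probability at least $0.4$.

*Computing $\Delta$.* Define

$$r=|\mathbf C\setminus(\mathbf Z\cup\{U,V\})|,\qquad \eta=\theta^r\prod_{W\in\mathbf C\cap\mathbf Z}z_W,\qquad s=E_R[\sigma\mid\mathbf z].$$

Averaging over the $r$ missing causes replaces $\sigma\chi$ by $\sigma^{r+1}\eta$ times the product of the variables in $\mathbf C\cap\{U,V\}$. Put $e=\eta E_R[\sigma^{r+1}\mid\mathbf z]$ and $e'=\eta E_R[\sigma^{r}\mid\mathbf z]$. Thus $(e,e')=(\eta,\eta s)$ for odd $r$, and $(e,e')=(\eta s,\eta)$ for even $r$. Independence given $\sigma$ yields the following moments.

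| Case | $M_1$ | $M_U$ | $M_V$ | $M_{UV}$ |
|---|---|---|---|---|
| $U,V\notin\mathbf C$ | $1+e$ | $\theta_U(s+e')$ | $\theta_V(s+e')$ | $\theta_U\theta_V(1+e)$ |
| $U\in\mathbf C$, $V\notin\mathbf C$ | $1+\theta e'$ | $\theta s+e$ | $\theta_V(s+\theta e)$ | $\theta_V(\theta+e')$ |
| $U,V\in\mathbf C$ | $1+\theta^2e$ | $\theta(s+e')$ | $\theta(s+e')$ | $\theta^2+e$ |

Expanding gives these values of $\Delta$.

| Case | $r$ odd | $r$ even |
|---|---|---|
| $U,V\notin\mathbf C$ | $\theta_U\theta_V(1-s^2)(1+\eta)^2$ | $\theta_U\theta_V(1-s^2)(1-\eta^2)$ |
| $U\in\mathbf C$, $V\notin\mathbf C$ | $\theta\theta_V(1-s^2)(1-\eta^2)$ | $\theta_V(1-s^2)(\theta+\eta)(1+\theta\eta)$ |
| $U,V\in\mathbf C$ | $\theta^2(1-s^2)(1+\eta)^2+\eta(1-\theta^2)^2$ | $\theta^2(1-s^2)(1-\eta^2)+\eta s(1-\theta^2)^2$ |

*Bounding $\Delta$.* Let $T$ be the sum of the features in $\mathbf Z$. Since $E_R[T^2]\le n+\theta^2n^2$, the event $|T|\le5\sqrt n$ has probability at least $0.95$. Bayes' rule gives

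$$s=\tanh\Big(\sum_{W\in\mathbf Z}z_W\operatorname{artanh}\theta_W\Big).$$

On the event, $|s|$ is thus within $0.051$ of $1/3$ if $Y\in\mathbf Z$, and within $0.051$ of zero otherwise. In both cases $|s|\le0.4$ and $1-s^2\ge0.84$. Recall that $|\eta|=\theta^r$ and $\theta\le0.01$.

In the first row we have $r\ge1$, since $\mathbf Z\not\supseteq\mathbf C$. In the second row, even $r$ gives $|\theta+\eta|\ge\theta-\theta^2$. Both rows therefore give $|\Delta|\ge\theta_U\theta_V/2$ on the event. The third row has four cases.

- If $r\ge3$, then $|\Delta|\ge0.83\theta^2-\theta^3$.
- If $r=2$, then $|\Delta|\ge0.83\theta^2-0.4\theta^2$.
- If $r=1$, then $|\Delta|\ge0.99\theta-1.03\theta^2$.
- If $r=0$, then $|\Delta|=|s|(1-\theta^2)^2$, and $|s|\ge\theta$ on the event unless $T=0$. Here $\mathbf Z$ contains a feature, because $k\ge3$. Conditioning on $\sigma$ and on the other features in $\mathbf Z$ shows that $R(T=0)\le(1+\theta)/2$.

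In every case $|\Delta|\ge\theta_U\theta_V/3$ with probability at least $0.95-0.505>0.4$. ∎

### Proof of Theorem 7

Take $\theta=1/(100n)$ and $c=100^{-4}/720$. Given a parity example, set $\mathbf x=\mathbf a$, draw a uniform sign $y$, and put

$$g_\pm=(1\pm y/3)\prod_j(1\pm\theta x_j). \tag{4}$$

These values lie in $[0.66,1.35]$. Reweighting therefore produces records from (1) with $\mathbf C=\{X_j:j\in S\}$. By Theorem 6, this distribution is $cn^{-4}$-canonical with a hub graph. So the algorithm returns $S$ with probability at least $2/3$.

The expected time of the simulation is $t\,n^{O(1)}$. Stopping it after twenty times this bound loses probability at most $0.05$. ∎

### Proof of Corollary 8

For $\gamma=cn^{-4}$, either task would reveal $\mathbf C$ in time $O(n^{5\beta k})$. Theorem 7 would then give a parity solver with time $n^{5\beta k+O(1)}$. For $\beta=\alpha/6$ and large $k$, this contradicts SPN. ∎

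### Proof of Theorem 9

We use the Parseval argument of Blum et al. (1994). With $R$ as in the proof of Theorem 6,

$$E_{\Pr}[\varphi]=\big(E_R[\varphi]+E_R[\sigma\chi\varphi]\big)/\kappa.$$

Here $\kappa$ equals $1$ for even $k$ and $1+\theta^k$ for odd $k$, so it does not depend on $\mathbf C$.

Let $g_\pm$ be as in (4). Then $E_R[\sigma\chi\varphi]$ is the Fourier coefficient at $\mathbf C$ of $\varphi\cdot(g_+-g_-)/2$. Under the uniform distribution, the squared norm of this function is at most $\frac{10}{9}(1+\theta^2)^n\le2$. Hence the answer $E_R[\varphi]/\kappa$ is within $\tau$ of the truth for all but at most $2/\tau^2$ sets $\mathbf C$.

Let the oracle give this answer whenever it is valid, and fix the coins of an algorithm that makes $q$ queries. The algorithm receives the same answers for all but at most $2q/\tau^2$ sets $\mathbf C$. It is thus correct on at most $2q/\tau^2+1$ sets. Averaging over the coins gives $2q/\tau^2+1\ge\frac23\binom nk$. ∎

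### Proof of Theorem 10

Let $d$ be an integer that is at least a sufficiently large constant times $k^2+\log\log n$. Put $\theta=1/(10\sqrt d)$, so that $\theta\le0.01$. We construct a random distribution with margin $\Omega(1/d)$ whose records can be simulated from parity examples.

*Step 1: a distribution that can be simulated.* Arrange the features in pairs $(X_j,X_j')$ for $j\le n/2$. For the unknown set $S$ of size $k/2$, let $\mathbf C=\{X_j,X_j':j\in S\}$. Let $\chi$ be the product of the features in $\mathbf C$.

Define a new reference distribution $R$. Under $R$, the variables $\sigma$ and $Y$ are independent uniform signs. Given them, the pairs are independent with probabilities $(1+\theta\sigma(x_j+x_j'))/4$. The products $a_j=x_jx_j'$ are then uniform, mutually independent, and independent of $(\sigma,Y)$. Hence

$$Q=R\cdot(1+\sigma\chi/3)(1+y\chi/3)$$

is a probability distribution.

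To sample from $Q$, take a parity example $(\mathbf a,\ell)$ and draw $\sigma$, $y$ and the features from $R$ given the products $\mathbf a$. Then reweight with $g_\pm=(1\pm\sigma/3)(1\pm y/3)$. The variable $\sigma$ is left out of the record.

Under $Q$, the mean of $Y$ given the features is $\chi/3$. Given $\sigma$ and the other features, the odds of either value of a feature are at most $2(1+2\theta)/(1-2\theta)$. Consequently, for every feature $U$ and every set $\mathbf Z$ of other features,

$$0.3\le Q(u\mid\mathbf z)\le0.7. \tag{5}$$

*Step 2: small conditioning sets.* Let $U\in\mathbf C$ and $\mathbf Z\subseteq\mathbf X\setminus\{U\}$ with $|\mathbf Z|\le d$. We claim that $\Gamma\ge\theta/40$ for the pair $U,Y$ under $Q$.

If $\mathbf Z\cup\{U\}\supseteq\mathbf C$, then $|\mathrm{Cov}(U,Y\mid\mathbf z)|=\mathrm{Var}(U\mid\mathbf z)/3\ge0.28$ by (5).

Otherwise, some cause lies outside $\mathbf Z\cup\{U\}$. Under $R$, the mean of any feature given $\sigma$ and all other features is at most $2\theta$ in absolute value. Hence

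$$|E_R[U\mid\mathbf z]|\le2\theta,\qquad |E_R[\chi\mid\sigma,\mathbf z,u]|\le2\theta.$$

It follows that $Q(\mathbf z,u)/R(\mathbf z,u)\in[1-\theta,1+\theta]$, and so $|E_Q[U\mid\mathbf z]|\le4\theta$. Next,

$$Q(\mathbf z)\,E_Q[Y\mid\mathbf z]=R(\mathbf z)\big(E_R[\chi\mid\mathbf z]/3+E_R[\sigma\mid\mathbf z]/9\big).$$

For either value of $\sigma$, the chi-square divergence of $R(\mathbf Z\mid\sigma)$ from the uniform distribution is at most $(1+\theta^2)^d-1$. By Cauchy–Schwarz,

$$E_R\big|E_R[\sigma\mid\mathbf Z]\big|=\tfrac12\big\|R(\mathbf Z\mid\sigma{=}1)-R(\mathbf Z\mid\sigma{=}{-1})\big\|_1\le\sqrt{e^{0.01}-1}\le0.101.$$

Thus $E_Q|E_Q[Y\mid\mathbf Z]|\le\theta+0.101/9$.

Finally, $E_Q[UY]=E_R[U\chi]/3+E_R[U\sigma]/9=\theta/9$. The first term vanishes because $k\ge4$, so $\chi$ contains the product of a pair that does not include $U$. Therefore

$$\Gamma\ \ge\ E_Q[UY]-E_Q\big[E_Q[U\mid\mathbf Z]\,E_Q[Y\mid\mathbf Z]\big]\ \ge\ \theta/9-4\theta(\theta+0.101/9)\ \ge\ \theta/40.$$

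*Step 3: adding components.* Put $M=2^{\lfloor d/10\rfloor}$ and $w=\theta/800$. For each $U\in\mathbf C$, create $M$ *components of type $U$*. To create one, draw $\mathbf x$ from $Q$, independently of all other draws. The component is $Q$ conditioned on agreeing with $\mathbf x$ on every feature except $U$. Averaged over $\mathbf x$, each component equals $Q$.

Let $P$ give weight $1-w$ to $Q$ and weight $w/(kM)$ to each component. Then $P$ is positive, and the mean of $Y$ given the features is still $\chi/3$. So the direct causes under $P$ are $\mathbf C$.

Since $\|P-Q\|_1\le2w$, Step 2 and the Lipschitz bound give $\Gamma\ge\theta/80$ under $P$ whenever $|\mathbf Z|\le d$. By (2), these conditioning sets have margin $\Omega(1/d)$.

*Step 4: large conditioning sets.* Fix a set $\mathbf Z'$ of $\lceil d/2\rceil$ features outside $\mathbf C$. Each component is constant on $\mathbf Z'$. By (5), every value of $\mathbf Z'$ has $Q$-probability at most $0.7^{d/2}\le2^{-d/4}$.

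Reveal the components in order. Whatever the earlier components are, the next one repeats an earlier value of $\mathbf Z'$ with probability at most $kM2^{-d/4}\le2^{-d/10}$. So the probability of at least $M/4$ repeats is at most $2^{kM}2^{-dM/40}\le2^{-M}$.

There are at most $n^d$ sets $\mathbf Z'$, and $n^d2^{-M}\le0.01$ by the choice of $d$. With probability at least $0.99$, therefore, for every $\mathbf Z'$ fewer than $M/2$ components share their value with another component. Assume this event.

Let $U\in\mathbf C$ and $\mathbf Z\subseteq\mathbf X\setminus\{U\}$ with $|\mathbf Z|>d$. Then $\mathbf Z$ contains such a set $\mathbf Z'$. So at least $M/2$ components of type $U$ have a value $\mathbf z$ that no other component can take.

For each such value, $Q(\mathbf z)\le2^{-d/4}\le w/(1000kM)$. Thus $P(U,Y\mid\mathbf z)$ is within $\ell_1$ distance $0.002$ of the law of $(U,Y)$ in the component. In the component, $|\mathrm{Cov}(U,Y)|\ge0.28$ by (5). Hence $|\mathrm{Cov}_P(U,Y\mid\mathbf z)|\ge1/4$, and (2) gives

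$$I(U;Y\mid\mathbf Z)\ \ge\ \frac M2\cdot\frac{w}{kM}\cdot\frac1{32}\ =\ \Omega\Big(\frac1{k\sqrt d}\Big)\ =\ \Omega(1/d).$$

*Step 5: the reduction.* By Steps 3 and 4, there is an absolute constant $c_1>0$ such that $P$ is $(2c_1/d)$-weakly faithful with probability at least $0.99$. Take $d=\lfloor c_1/\gamma\rfloor$. If $c$ is small enough, then $d$ is as large as required, and the algorithm reads $m\le2^{d/30}$ records.

By perturbation, the algorithm returns $\mathbf C$ on records from the random $P$ with probability at least $2/3-0.02$. Two of these records come from the same component with probability at most $m^2/M\le0.01$. Conditioned on this not happening, and averaged over the components, the records are independent with law $Q$.

So the algorithm returns $\mathbf C$ on records from $Q$ with probability at least $2/3-0.03$. Step 1 supplies such records. Stopping the simulation as in the proof of Theorem 7 gives the solver. ∎

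### Proof of Theorem 11

We use two known results.

*Unique satisfiability.* Under SETH, for every $\varepsilon'>0$ there is $D$ such that no randomized algorithm with time $O(2^{(1-\varepsilon')\nu})$ decides satisfiability of CNFs with $\nu$ variables, at most $D\nu$ clauses, and at most one satisfying assignment. This combines the isolation lemma of Calabro et al. (2008) with the sparsification lemma of Impagliazzo, Paturi, and Zane (2001). By padding, we may assume that $k$ divides $\nu$.

*Codes.* For every $k$ there are $r$ and $p_0$ such that, for every prime $p\ge p_0$ and all large $h$, one can construct in time polynomial in $h$ two linear codes $\mathcal A,\mathcal B$ over $\mathbb F_{p^2}$, of a common length at most $rh$, with these properties:

- every vector of length $h$ is a prefix of a word of $\mathcal A$;
- the coordinatewise product of any $k$ words of $\mathcal A$ lies in $\mathcal B$;
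- distinct words of $\mathcal B$ differ in at least half of their positions.

These are the algebraic-geometric codes of Garcia and Stichtenoth (1996) and Shum et al. (2001), as used by Karthik, Laekhanukit, and Manurangsi (2019).

*Step 1: encoding a formula.* Take $D$ for $\varepsilon'=\varepsilon/(4k)$. Choose a large constant $T\ge p_0$ and a prime $p\in(T,2T]$. Put $h=\lceil D\nu/T\rceil$. If $T$ is large enough, then $|\mathcal B|\le p^{2rh}=O(2^{\varepsilon\nu/(2k)})$.

Split the variables of the formula into $k$ equal groups. Create one feature for each assignment to each group, so that $n=k2^{\nu/k}$. A *tuple* consists of one feature from each group, and it represents a full assignment.

Place the clauses in a $T\times h$ array. For a feature $X$, mark with 1 the clauses that its partial assignment does not satisfy, and mark all other cells with 0. Extend row $i$ to a word $u_{X,i}\in\mathcal A$. For a tuple $\mathbf J$, put

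$$b_{\mathbf J}=\sum_{i=1}^T\prod_{X\in\mathbf J}u_{X,i}\ \in\ \mathcal B.$$

Since $p>T$, the tuple satisfies the formula iff the first $h$ entries of $b_{\mathbf J}$ are zero.

*Step 2: the records.* Fix a word $b\in\mathcal B$ whose first $h$ entries are zero. Choose a constant $L$ with $2^{-L}(d+k)^k\le1/2$.

Given $L$ code positions, the *symbol* of a feature $X$ consists of the entries of $u_{X,1},\dots,u_{X,T}$ at those positions. Symbols lie in a set $\Sigma$ of constant size $p^{2TL}$. A sequence of $k$ symbols is *accepted* if the sum of products above agrees with $b$ at all $L$ positions. Subsets $B_1,\dots,B_k$ of $\Sigma$ are *admissible* if $B_1\times\dots\times B_k$ contains no accepted sequence. Empty sets are admissible, so a choice always exists.

A record takes values in $\{0,1\}$ and is generated as follows. With probability $1/2$, all features and $Y$ are 0. Otherwise $Y=1$, and we draw $L$ independent uniform positions and a uniform admissible choice of $B_1,\dots,B_k$. A feature in group $g$ is then 0 iff its symbol lies in $B_g$. Generating a record takes time $n\,\nu^{O(1)}$.

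*Step 3: the margin.* Suppose $\mathbf C$ is the unique satisfying tuple and $b=b_{\mathbf C}$. The symbols of $\mathbf C$ are always accepted, so some member of $\mathbf C$ equals 1 whenever $Y=1$. Thus $Y$ is the disjunction of $\mathbf C$.

Let $U\in\mathbf C$ and $\mathbf Z\subseteq\mathbf X\setminus\{U\}$ with $|\mathbf Z|\le d$. Any tuple $\mathbf J\ne\mathbf C$ falsifies the formula, so $b_{\mathbf J}\ne b$. Its symbols are therefore accepted with probability at most $2^{-L}$. Hence, with probability at least $1/2$, the only accepted tuple inside $\mathbf Z\cup\mathbf C$ is $\mathbf C$.

In that case, let $B_g$ consist of the symbols of the members of $(\mathbf Z\cup\mathbf C)\setminus\{U\}$ in group $g$. This choice is admissible, and it is drawn with probability at least $2^{-k|\Sigma|}$. It sets $\mathbf Z$ and $\mathbf C\setminus\{U\}$ to 0, which forces $U=1$. With $\lambda=2^{-k|\Sigma|-2}$, we obtain

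$$\Pr(\mathbf Z{=}\mathbf 0,U{=}1,Y{=}1)\ge\lambda,\qquad \Pr(\mathbf Z{=}\mathbf 0,U{=}0,Y{=}0)=\tfrac12,\qquad \Pr(\mathbf Z{=}\mathbf 0,U{=}1,Y{=}0)=0.$$

After renaming the values as $\pm1$, (3) gives $\Gamma\ge2\lambda$, and (2) gives $I(U;Y\mid\mathbf Z)\ge2\lambda^2$. Set $\gamma=\lambda^2$, which depends only on $k$, $d$ and $\varepsilon$.

*Step 4: the reduction.* Suppose an algorithm as in the theorem exists. For every eligible word $b$, run it on the records of Step 2, stopping at its time bound. Accept the formula if some run returns a satisfying tuple.

An unsatisfiable formula is never accepted. For a uniquely satisfiable formula, perturbation shows that the run with $b=b_{\mathbf C}$ succeeds with probability at least $2/3-0.01$. The total time is

$$|\mathcal B|\cdot n^{k-\varepsilon}\,\nu^{O(1)}\ \le\ 2^{(1-\varepsilon/(2k))\nu}\,\nu^{O(1)}\ =\ O\big(2^{(1-\varepsilon')\nu}\big),$$

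which contradicts the choice of $D$. ∎
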